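# A daily limit on case isolation can force optimal traveller quarantine to switch infinitely often

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adu-Boahen, Day, Plank and Hurford (2026) studied an SIR model with imported infections and fixed stocks of resources. They proved that case isolation and traveller quarantine are best applied at full strength from the outset, with at most one switch each. We show that immediate use remains optimal when resources are delivered gradually, provided they can be stored. The conclusion can fail when isolation is instead limited to a fixed number of people per day. We consider regions where isolation is needed and sufficient to reverse epidemic growth, and where the daily limit is respected under maximal quarantine but exceeded with an open border. For a large population $N$ and a horizon $\log N\ll T\ll N$, we find the threshold quarantine budget below which every strategy has the limiting attack rate of an uncontrolled epidemic. For budgets above this threshold that cannot fund maximal quarantine throughout, rationing gives only $O(T)$ infections. Immediate implementation still gives the uncontrolled attack rate, and an all-or-nothing border policy needs order $T$ switches to avoid it. For these budgets, when $T$ and $N/T$ are sufficiently large, every optimal control holds prevalence exactly at capacity for a long period and leaves its long period of maximal quarantine until afterwards. It switches infinitely often on entering and on leaving the first period, so no piecewise continuous control is optimal.

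## 1 Introduction

A region pursuing elimination or suppression must isolate the community cases that travellers generate. Quarantine of travellers reduces this workload, and when quarantine resources are limited the region must decide when to use them. Adu-Boahen et al. (2026) answered this question for an SIR model with importation, building on the limited-resource problem of Hansen and Day (2011). Their Theorem 1 states that both measures should start at maximum strength and switch off at most once. They used this *immediate implementation* strategy to map where elimination is feasible, and concluded that the main benefit of travel measures is to protect contact tracing capacity.

Capacity in that model is a stock, so an isolation not performed today can be performed later. Test kits and funding behave in this way, but the working hours of contact tracers do not. Limits on the flow of treated or isolated cases have been studied as dynamical systems (Wang, 2006). In particular, Contreras et al. (2021) showed that limited tracing capacity creates a tipping point in a model with an influx of infections. Ahmad and Seno (2023) found that final size can jump when isolation capacity is reached, and Arino et al. (2026) compared triggers for travel measures. These studies do not optimize the use of a quarantine budget. When capacity is instead a hard constraint on prevalence and the control acts on transmission, the optimal SIR control has finitely many phases (Avram et al., 2022).

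We will show that storability limits how far the immediate implementation theorem extends. Immediate use is optimal for any Lipschitz schedule of storable deliveries (Theorem 1). We then impose a daily limit, in regions that need travel measures to stay within it (assumptions (A1)–(A3) below). For large populations and long horizons, we prove a sharp lower bound on the quarantine budget needed to prevent a major epidemic. We also prove a lower bound, of the correct order, on the number of switches an all-or-nothing border policy needs (Theorem 2). Our main result describes every optimal control when the budget suffices for suppression but not for permanent maximal quarantine, again for large populations and long horizons. The long period of maximal quarantine moves from the start of the horizon to the end, and the number of switches is infinite (Theorem 3).

The accumulation of switches is called chattering and was discovered by Fuller (1961); see Zelikin and Borisov (1994). Ledzewicz and Schättler (2009) showed that it can arise in cancer treatment when a control acts through a first-order lag. The compartment of infectious travellers is such a lag. The classical junction conditions (McDanell and Powers, 1971) assume smooth dynamics and presuppose a singular arc. Here the singular arc lies where the dynamics are not differentiable, and most of our work is to prove that every optimal trajectory contains one.

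## 2 Model

### 2.1 Infection dynamics and resource use

We use the dynamics of Adu-Boahen et al. (2026) on $[0,T]$:

$$\dot S=-\beta S(I_1+I_2),\tag{1}$$

$$\dot I_1=\beta S(I_1+I_2)-(\mu+u_1)I_1,\tag{2}$$

$$\dot I_2=p\theta(1-u_2)-\gamma I_2,\tag{3}$$

$$\dot U_1=u_1I_1,\qquad \dot U_2=\theta u_2.\tag{4}$$

Here $S$ and $I_1$ count susceptible and infectious community members, and $I_2$ counts infectious travellers outside quarantine. Travellers arrive at rate $\theta$ and a fraction $p$ of them are infected. The recovery rates are $\mu$ and $\gamma$. All parameters and the values $N:=S(0)$, $I_1(0)$, $I_2(0)$ are positive, and $U_1(0)=U_2(0)=0$.

The controls are the isolation rate $u_1(t)\in[0,\alpha]$ and the quarantined fraction $u_2(t)\in[0,\bar u]$, where $\alpha=u_{1\max}$ and $\bar u=u_{2\max}<1$. We allow all measurable controls, and statements about controls hold almost everywhere (a.e.). We call the border *closed* when $u_2=\bar u$ and *open* when $u_2=0$.

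### 2.2 Two kinds of resource constraint

Resources are *storable* if the constraints are

$$U_i(t)\le B_i(t),\qquad 0\le t\le T,\quad i=1,2,\tag{5}$$

where the cumulative deliveries $B_i$ are non-negative, non-decreasing and Lipschitz. Constant $B_i$ give the problem of Adu-Boahen et al. (2026).

Under a *daily limit* the constraints are instead

$$u_1I_1\le K,\qquad U_2(T)\le\kappa\theta T.\tag{6}$$

At most $K$ people can be isolated per day, and a fraction $\kappa\in(0,\bar u)$ of all travellers can be quarantined. The largest possible flow into isolation is $m(I_1):=\min\{\alpha I_1,K\}$.

### 2.3 Cost function

Controls satisfying the relevant constraint are called admissible. In both problems we minimize the number of community infections,

$$J=\int_0^T\beta S(I_1+I_2)\,dt=N-S(T).$$

### 2.4 Explanation of the regional assumptions

Define

$$b(t)=\beta S(t),\qquad r(t)=b(t)-\mu,\qquad \rho(t)=\frac{\alpha-r(t)}{b(t)},$$

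with initial values $b_0,r_0,\rho_0$, and put $\nu=\alpha-r_0=b_0\rho_0$. Note that $b$ decreases and $\rho$ increases. The basic and control reproduction numbers are $R_0=b_0/\mu$ and $R_0^C=b_0/(\mu+\alpha)$.

The daily limit is reached at prevalence $I^*=K/\alpha$. Under maximal isolation, prevalence is stationary at $I^*$ when $I_2=\rho I^*$. In a wholly susceptible population, the quarantined fraction that sustains this balance is

$$u_c=1-\frac{\gamma\rho_0I^*}{p\theta}=1-\frac{\gamma K}{p\theta\alpha}\left(\frac1{R_0^C}-1\right).\tag{7}$$

Our results for the daily limit assume the following.

- **(A1)** $R_0^C<1<R_0$, that is, $0<r_0<\alpha$.
- **(A2)** $0<u_c<\bar u$. An open border overloads the isolation system and a closed border does not.
- **(A3)** The solution of (2)–(3) with $S$ frozen at $N$, $u_1\equiv\alpha$ and $u_2\equiv\bar u$ has $I_1(t)<I^*$ for all $t\ge0$. The initial outbreak can therefore be handled within capacity.

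We fix $b_0,\mu,\gamma,p,\theta,\alpha,\bar u,K,\kappa,I_1(0),I_2(0)$ and let $N$ and $T$ vary, with $\beta=b_0/N$. The letters $c$ and $C$ denote positive constants that depend only on the fixed quantities and may change from line to line. For example, $I_2\le C$ for every control.

### 2.5 Definitions of strategies

By (A2), we can fix a time $t_0$ such that closing the border on $[0,t_0]$ gives $I_2(t_0)<\rho_0I^*$. Table 1 lists the strategies we compare.

**Table 1.** Strategies under a daily limit.

| Strategy | Description |
|---|---|
| Immediate implementation | $u_1I_1=m(I_1)$. The border is closed until the quarantine budget is spent and is open afterwards. |
| Rationing | $u_1\equiv\alpha$. The border is closed on $[0,t_0]$, after which $u_2$ equals the constant $(\kappa T-\bar ut_0)/(T-t_0)$. |
| All-or-nothing | Any admissible pair in which $u_2$ takes only the values $0$ and $\bar u$. |

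## 3 Results

Write $v^\pm=\max\{\pm v,0\}$ and set

$$X=\int_0^tI_1,\quad Y=\int_0^tI_2,\quad P=X+Y,\quad G(P)=N(1-e^{-\beta P}),\quad V=\alpha X-U_1.$$

Then $S=Ne^{-\beta P}$, $J=G(P(T))$ and $0<G'\le b_0$. The non-decreasing function $V$ counts the isolations forgone relative to the rate $\alpha$. Integrating (2) and (3) gives

$$I_1=\dot X=I_1(0)+G(X+Y)-(\mu+\alpha)X+V,\tag{8}$$

$$I_2=\dot Y=I_2(0)+p(\theta t-U_2)-\gamma Y.\tag{9}$$

### 3.1 Storable resources

**Theorem 1.** *Under constraint (5), there is an admissible pair with $u_i=u_{i\max}$ wherever $U_i<B_i$, for $i=1,2$, that maximizes $S(t)$ over all admissible pairs, simultaneously for every $t\in[0,T]$.*

*Proof.* We use the running maximum familiar from Skorokhod reflection. For any admissible pair, $\theta\bar ut-U_2$ and $V$ are non-negative and non-decreasing. Hence (5) gives

$$\theta\bar ut-U_2(t)\ge\max_{s\le t}\big(\theta\bar us-B_2(s)\big)^+,\qquad V(t)\ge\Phi[X](t):=\max_{s\le t}\big(\alpha X(s)-B_1(s)\big)^+.$$

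Define $\hat U_2$ by equality in the first relation. It is Lipschitz, with derivative at most $\theta\bar u$. The derivative equals $\theta\bar u$ where $\hat U_2<B_2$, and equals $\dot B_2\ge0$ a.e. where $\hat U_2=B_2$. It therefore comes from an admissible control. Since $\hat U_2\ge U_2$, equation (9) gives $\hat Y\le Y$.

Let $\hat X$ solve (8) with $Y=\hat Y$, $V=\Phi[\hat X]$ and $\hat X(0)=0$. If $G$ is extended by zero to negative arguments, the right-hand side is Lipschitz in the supremum norm, so Picard iteration gives a solution. Put $\hat I_1=d\hat X/dt$ and $\hat U_1=\alpha\hat X-\Phi[\hat X]$. While $\hat I_1>0$, the preceding argument shows that $d\hat U_1/dt\in[0,\alpha\hat I_1]$, with the upper value where $\hat U_1<B_1$. Thus $\hat I_1$ solves (2) for an admissible control, and so it stays positive.

Finally, let $D(t)=\max_{s\le t}(\hat X-X)(s)\ge0$. Subtracting the two versions of (8) gives

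$$\frac{d}{dt}(\hat X-X)+(\mu+\alpha)(\hat X-X)\le(b_0+\alpha)D.$$

Hence $D(t)\le(b_0+\alpha)\int_0^tD$, and $D\equiv0$ by Gronwall's inequality. Therefore $\hat X+\hat Y\le X+Y$. ∎

### 3.2 Lower bounds under a daily limit

Let $z\in(0,1)$ solve $z=1-e^{-R_0z}$. This is the attack rate of an uncontrolled epidemic. We consider the limit

$$N\to\infty,\qquad T/\log N\to\infty,\qquad T/N\to0,\tag{10}$$

in which an epidemic has time to run its course but travellers directly infect a negligible fraction of the community.

**Theorem 2.** *Assume (6), (A1)–(A3) and $0<\kappa<\bar u$.*

*(a) If $\kappa<u_c$, then $J/N\to z$ in the limit (10) for every choice of admissible controls.*

*(b) If $\kappa>u_c$ and $T$ is sufficiently large, then for every $N$ rationing is admissible, has $J\le CT$, and is within $C$ infections of the infimum of $J$. Some all-or-nothing strategy with at most $CT$ switches also has $J\le CT$.*

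*(c) There is $c_1>0$ such that $J/N\to z$ in the limit (10) for all-or-nothing strategies in which $u_2$ has at most $c_1T$ switches. This includes immediate implementation.*

Define

$$x=I_1-I^*,\qquad y=I_2-\rho I^*,\qquad g(x)=rx^++(\alpha-r)x^-.$$

Since $m(I_1)=K-\alpha x^-$, every admissible pair satisfies

$$\dot x\ge by+g(x),\quad\text{with equality when }u_1I_1=m(I_1).\tag{11}$$

Fix $\varepsilon_0>0$ so small that $S\ge(1-\varepsilon_0)N$ implies $r\ge r_0/2$ and $\rho I^*\le(1-u_c/2)p\theta/\gamma$. In that range $g\ge0$. We need two lemmas.

**Lemma 1.** *If the border is open on $[s,t]$ and $S(t)\ge(1-\varepsilon_0)N$, then $I_1(t)\ge c(t-s)-C$.*

*Proof.* By (3), $y(\tau)\ge(p\theta/\gamma)\big(u_c/2-e^{-\gamma(\tau-s)}\big)$ on $[s,t]$. Integrate $\dot x\ge by$. ∎

**Lemma 2.** *Fix $\varepsilon\in(0,\varepsilon_0]$ and $\sigma>0$. Suppose that at some time in $[0,(1-\sigma)T]$ either $S\le(1-\varepsilon)N$ or $I_1\ge4K/r_0$. Then $J/N\to z$ in the limit (10).*

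*Proof.* In the second case, $\dot I_1\ge rI_1-K\ge r_0I_1/4$ for as long as $S\ge(1-\varepsilon)N$. Since $I_1\le N+I_1(0)$, this lasts for a time $O(\log N)$. In both cases, therefore, the increasing function $\Lambda=\beta P$ is at least $\varepsilon$ by time $(1-\sigma/2)T$.

By (8) and $U_1\le KT$,

$$\dot\Lambda\ge b_0(1-e^{-\Lambda})-\mu\Lambda-b_0KT/N.\tag{12}$$

The function $b_0(1-e^{-\Lambda})-\mu\Lambda$ is positive on $(0,R_0z)$ and negative beyond $R_0z$. Hence $\liminf\Lambda(T)\ge R_0z$. Conversely, (8) with $I_1\ge0$ and $Y\le CT$ gives $\mu\Lambda\le b_0(1-e^{-\Lambda})+CT/N$. Thus $\Lambda(T)\to R_0z$, and $J/N=1-e^{-\Lambda(T)}\to z$. ∎

#### 3.2.1 Proof of Theorem 2

(a) Let $t=(1-\varepsilon)T$ with $\varepsilon\le\varepsilon_0$. By Lemma 2 we may assume that $S(t)>(1-\varepsilon)N$. Then $\dot x\ge b_0(I_2-\rho_0I^*)-C\varepsilon$ on $[0,t]$. Also, (9) gives $\gamma Y(t)\ge p\theta(t-\kappa T)-C$. Using (7),

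$$I_1(t)\ge\left(\frac{b_0p\theta}{\gamma}(u_c-\kappa)-C\varepsilon\right)T-C.$$

For small $\varepsilon$ this tends to infinity, and Lemma 2 applies.

(b) Under rationing, (A3) and $b\le b_0$ give $I_1<I^*$ on $[0,t_0]$. For large $T$ the subsequent value of $u_2$ lies in $[(\kappa+u_c)/2,\kappa]$, so $I_2\le\rho_0I^*-c$ on $[t_0,T]$. There $\dot I_1\le-\nu I_1+b_0I_2\le\nu(I^*-I_1)$. Hence $I_1<I^*$ throughout, the strategy is admissible, and $J\le CT$.

Next divide $[t_0,T]$ into $O(T/\delta)$ equal periods of length at most $\delta$. In each period, replace the constant $u_2$ by a closed part followed by an open part with the same integral. This changes $U_2(t)$ by at most $\theta\delta$, and so by (9) it changes $I_2$ by at most $2p\theta\delta$. For a small fixed $\delta$ the argument above still applies.

To prove near-optimality, put $F(P)=(\mu+\alpha)P-G(P)$, so that $F'\ge\nu$. Equation (8) becomes

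$$F(P)=I_1(0)-I_1+(\mu+\alpha)Y+V.$$

Mark rationing by a tilde and compare it with any admissible pair. We have $\tilde V=0$, and $Y(T)\ge\tilde Y(T)-C$ by (9). Moreover $\dot I_1\le-\nu I_1+b_0I_2+\dot V$, so

$$I_1(t)\le C+\int_0^te^{-\nu(t-s)}\,dV(s).\tag{13}$$

Combining these facts,

$$F(P(T))-F(\tilde P(T))\ge\int_0^T\big(1-e^{-\nu(T-s)}\big)\,dV(s)-C.\tag{14}$$

Thus $\tilde P(T)\le P(T)+C$ and $\tilde J\le J+C$.

(c) Let $2\sigma=1-\kappa/\bar u$. The budget forces the border to be open for a total time of at least $\sigma T$ within $[0,(1-\sigma)T]$. Choose $L'$ such that the bound in Lemma 1 is at least $4K/r_0$ when $t-s\ge L'$, and put $c_1=\sigma/(2L')$. For large $T$ there are at most $2c_1T$ open periods. One of them therefore has length at least $L'$ within $[0,(1-\sigma)T]$. At its end the hypothesis of Lemma 2 holds with $\varepsilon=\varepsilon_0$. ∎

### 3.3 The maximum principle and the optimal control under a daily limit

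**Theorem 3.** *Assume (6), (A1)–(A3) and $u_c<\kappa<\bar u$. There is a constant $C_0$ such that, if $T\ge C_0$ and $N\ge C_0T$, an optimal control exists and every optimal control has the following properties.*

*(i) Community isolation is maximal: $u_1I_1=m(I_1)$.*

*(ii) There are times $0<t_1<t_2<T$ with*

$$t_1\le C,\qquad\left|t_2-\frac{\bar u-\kappa}{\bar u-u_c}\,T\right|\le C\left(1+\frac{T^2}{N}\right),$$

*such that $I_1=I^*$ and $|u_2-u_c|\le CT/N$ on $[t_1,t_2]$, and the border is closed on $[t_2+C,\,T-C]$.*

*(iii) In every left neighbourhood of $t_1$ and every right neighbourhood of $t_2$, the border alternates infinitely often between open and closed, and $I_1-I^*$ changes sign infinitely often.*

*Moreover, the infimum of $J$ over piecewise continuous admissible controls is not attained.*

In the proof we increase $C_0$ finitely many times. The constants $c$ and $C$ do not depend on it.

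Write $u_1I_1=w\,m(I_1)$ and take $(w,u_2)\in[0,1]\times[0,\bar u]$ as the controls. The dynamics of $(S,I_1,I_2,U_2)$ are affine in these controls and locally Lipschitz in the state, and trajectories are bounded. An optimal control therefore exists by Filippov's theorem (Cesari, 1983, Chapter 9). Fix one.

**Lemma 3.** *We have $I_1\le C$, $\int_0^Tx^+\le C$ and $|\dot b|+|\dot\rho|\le C/N$. There is a constant $L$ such that the border is never open for longer than $L$ at a time.*

*Proof.* By optimality the left side of (14) is non-positive, so $V(T-1)\le C$. Then (13) bounds $I_1$ on $[0,T-1]$, and $\dot I_1\le r_0I_1+C$ extends the bound to $[0,T]$. Hence $V(T)\le C$. The second claim follows from $\dot V\ge\alpha x^+$, and the third from $\dot b=-b_0b(I_1+I_2)/N$. In particular $b,r,\rho$ stay within $CT/N$ of their initial values. Lemma 1 now gives the last claim. ∎

We use the following case of the nonsmooth maximum principle (Clarke, 1983, Theorem 5.2.1). Suppose that a process minimizes an affine function $\ell_0$ of the terminal state, subject to a fixed initial state and an affine terminal constraint $\ell_1\le0$. Suppose that the control set is compact and that the vector field $\mathbf f$ is continuous and locally Lipschitz in the state, uniformly in the control. Then there are $\lambda_0,\pi\ge0$, not both zero, with $\pi\ell_1=0$, and an absolutely continuous adjoint $\mathbf p$ with $\mathbf p(T)=\lambda_0\nabla\ell_0+\pi\nabla\ell_1$. For a.e. $t$, the vector $-\dot{\mathbf p}$ lies in the generalized gradient of $H=\mathbf p\cdot\mathbf f$ with respect to the state, and the control minimizes $H$.

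Denote the adjoints of $S,I_1,I_2,U_2$ by $-n$, $\lambda$, $\xi/\gamma$ and $pq/\gamma$, where $q\ge0$ is constant. With $Q=b(n+\lambda)$, the Hamiltonian is

$$H=Q(I_1+I_2)-\lambda\big(\mu I_1+w\,m(I_1)\big)-\xi I_2+\frac{p\theta}{\gamma}\big(\xi+(q-\xi)u_2\big).$$

The adjoint equations are

$$\dot n=\beta(I_1+I_2)(n+\lambda),\qquad\dot\lambda=-bn-(r-w\chi\alpha)\lambda,\qquad\dot\xi=\gamma(\xi-Q),\tag{15}$$

with $n(T)=\lambda_0$ and $\lambda(T)=\xi(T)=0$. Here $\chi(t)\in[0,1]$ equals $1$ where $x<0$ and $0$ where $x>0$. Minimizing $H$ gives $w=1$ where $\lambda>0$. It also shows that the border is closed where $\xi>q$ and open where $\xi<q$.

If $\lambda_0=0$, then $n=\lambda=\xi\equiv0$ and $q>0$. This forces $u_2\equiv0$, although $q>0$ requires the budget to be spent. We may therefore take $\lambda_0=1$. From (1) and (15),

$$\dot Q=b\dot\lambda,\qquad\xi(t)=\gamma\int_t^Te^{-\gamma(\tau-t)}Q(\tau)\,d\tau.\tag{16}$$

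The first identity is the analogue of Lemma 2 of Adu-Boahen et al. (2026).

**Lemma 4.** *On $[0,T)$ we have $\frac12\le n\le1$ and $0<\lambda,Q,\xi\le C$. Also $0<q\le C$.*

*Proof.* By Gronwall's inequality, the solutions of (15) are bounded by $C$ on $[T-L-1,T]$. The border is not open throughout this interval, so $q\le C$.

Let $[s,T]$ be the largest interval ending at $T$ on which $n\ge\frac12$. On $[s,T)$, equations (15)–(16) give $\lambda>0$, and hence $w=1$, $Q>0$, $\xi>0$ and $n\le1$. We claim that $\lambda(t)\le C$ for $t\in[s,T]$.

*Case 1: $\xi(t)\le q$.* We may assume $t\le T-1$. Since $-\dot\lambda\le b_0+r_0\lambda$, we have $\lambda\ge c\lambda(t)-C$ on $[t,t+1]$. Then (16) gives $q\ge\xi(t)\ge c\lambda(t)-C$.

*Case 2: $\xi(t)>q$.* Let $t'$ be the first later time with $\xi\le q$, so that $\lambda(t')\le C$ by Case 1. The border is closed on $(t,t')$, so $y\le-c$ there after a time at most $C$. From then on, equality in (11) gives $\dot x\le-c$ whenever $0\le x\le\delta$, for a small constant $\delta$. Thus $x$ passes through $[0,\delta]$ at most once, in bounded time. By Lemma 3 it spends a time at most $C/\delta$ above $\delta$.

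It follows that $\chi=1$ on $(t,t')$ outside a set of measure at most $C$. Consequently

$$\Gamma(\tau):=\exp\int_t^\tau(r-\chi\alpha)\le Ce^{-\nu(\tau-t)},\qquad\lambda(t)=\Gamma(t')\lambda(t')+\int_t^{t'}\Gamma\,bn\,d\tau\le C.$$

This proves the claim. Now $\dot n\le C/N$ on $[s,T]$, so $n(s)\ge1-CT/N>\frac12$ and hence $s=0$. The bounds on $Q$ and $\xi$ follow. Finally, $q=0$ would keep the border closed throughout, which exceeds the budget. ∎

#### 3.3.1 Proof of Theorem 3

Lemma 4 proves (i), so equality holds in (11). It also shows that the quarantine budget is spent exactly. Put $f=\xi-q$ and $h=Q-q$. Then

$$\dot x=by+g(x),\qquad\dot y=k-\gamma y,\qquad\dot f=\gamma(f-h),\qquad\dot h=b\dot\lambda,\tag{17}$$

where

$$k=p\theta(1-u_2)-(\gamma\rho+\dot\rho)I^*=p\theta(u_c-u_2)+O(T/N).$$

By (A2),

$$k\le-c\ \text{ where }f>0,\qquad k\ge c\ \text{ where }f<0.\tag{18}$$

Propositions 1 and 2 below give (ii) and (iii). The first adapts two known ideas. One is the monotonicity of the product of state and adjoint deviations in convex problems (Rockafellar, 1973). The other is the use of localized integrals to prove that a solution vanishes on an interval (Antontsev et al., 2002).

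**Proposition 1** (The period at capacity). *The set $\{x=f=0\}$ has a connected component $[t_1,t_2]$ for which (ii) holds. The function $E:=(\mu+\alpha)\lambda-Q$ is positive on $[0,t_2]$.*

*Proof.* **Step 1: two reference times.** Call $t$ an *upward zero* if $f(t)=0$ and $\dot f(t)\ge0$, or equivalently $f(t)=0\ge h(t)$. These times form a compact set, which excludes $T$ because $f(T)=-q$.

On an interval without upward zeros, $f$ vanishes at most once and can only change from positive to negative. The border is then closed on that interval, except for a final part of length at most $L$. The budget therefore forces an upward zero to exist, and the last one, $s_2$, satisfies

$$s_2\ge(1-\kappa/\bar u)T-L.$$

If $[0,t_0+L+1]$ contains an upward zero, let $s_1$ be one. Otherwise $f>0$ on $[0,t_0]$, and we set $s_1=t_0$. In this second case $f(s_1)>0$ and $y(s_1)\le-c$, and $x(s_1)<0$ by (A3).

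**Step 2: a scale for the adjoints.** By (15)–(17),

$$\dot\lambda=E-(1-\chi)\alpha\lambda\le E,\qquad\dot E=(\alpha-r)\dot\lambda=\rho\dot h.$$

Suppose $E(t)\le0$. Then $E\le0$ on $[t,T]$, so $Q$ is non-increasing there. By (16), $\xi<Q$ and hence $\dot f<0$ on $[t,T]$. This shows that $E>0$ on $[0,s_2]$.

Define $a=E/\rho-h$. On $[0,s_2]$,

$$a+h>0,\qquad\dot a=-\frac{\dot\rho}{\rho}(a+h)\le0.\tag{19}$$

Since $h(s_2)\le0$, we have $a(s_2)>0$. Hence $0<a\le C$ on $[0,s_2]$. We have no uniform lower bound on $a$, so we will measure $f$ and $h$ in units of $a_1:=a(s_1)$.

**Step 3: a decreasing quantity.** Let $W=hx/b+fy/\gamma$. By (17),

$$\dot W=\left[x\dot\lambda+\frac{h\,g(x)}b+\frac{hx|\dot b|}{b^2}\right]+\frac{fk}\gamma.$$

Where $x<0$, we have $\dot\lambda=E=\rho(a+h)$ and $g(x)/b=\rho|x|$. Since $h>-a$, the bracket equals

$$-|x|\big(\rho a+h|\dot b|/b^2\big)\le-a|x|(\rho-C/N)\le-ca|x|.$$

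Where $x>0$, we have $\dot\lambda=-bn-r\lambda$ and $g(x)=rx$. Substituting $h=b(n+\lambda)-q$ and using Lemma 4, the bracket equals

$$-x\big(\mu n+rq/b-h|\dot b|/b^2\big)\le-cx\le-cax.$$

Together with (18), this gives

$$\dot W\le-c\big(a|x|+|f|\big)\quad\text{a.e. on }[0,s_2].\tag{20}$$

At an upward zero in $[s_1,s_2]$ we have $-a<h\le0$, so $|W|\le Ca_1$. In the second case of Step 1, $hx\le Ca_1$ and $fy\le-cf$ at $s_1$. In both cases $f(s_1)\ge0$ and $W(s_1)\le Ca_1-cf(s_1)$. Integrating (20) gives

$$f(s_1)+\int_{s_1}^{s_2}\big(a|x|+|f|\big)\le Ca_1.\tag{21}$$

By (17) and (21), $\int_{s_1}^{s_2}h=\int_{s_1}^{s_2}f+f(s_1)/\gamma\le Ca_1$. Then (19) yields

$$a_1-a(s_2)\le\frac CN\int_{s_1}^{s_2}(a+h)\le\frac{CT}Na_1.$$

Hence $a_1/2\le a\le a_1$ on $[s_1,s_2]$.

Set $\varphi=f/a_1$, $\psi=h/a_1$, $\Omega=W/a_1$ and $M=|x|+|\varphi|$. On $[s_1,s_2]$ we have shown that

$$\dot\Omega\le-cM,\qquad|\Omega|\le C(|\psi|+|y|)M,\qquad\int_{s_1}^{s_2}M\le\delta_0^3,\tag{22}$$

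where $\delta_0$ is a constant.

**Step 4: an interior estimate.** We claim that if $0<\delta\le\delta_0$ and $[t-\delta,t+\delta]\subset[s_1,s_2]$, then

$$|\psi(t)|+|y(t)|\le C(\delta+\eta),\qquad\eta:=\delta^{-2}\int_{t-\delta}^{t+\delta}M.\tag{23}$$

Let $\omega$ be the symmetric triangular probability density on either $[t-\delta,t]$ or $[t,t+\delta]$. Then $\omega\le2/\delta$ and $|\dot\omega|\le4/\delta^2$. Integration by parts in (17) gives

$$\int\omega\psi=\int(\omega+\dot\omega/\gamma)\varphi,\qquad\int\omega\,by=-\int\dot\omega\,x-\int\omega\,g(x).$$

Both quantities are at most $C\eta$ in absolute value. Since $by$ is $C$-Lipschitz, the bound on $y(t)$ follows.

For $\psi$, Step 2 gives $1+\psi>0$ and

$$\dot\psi\le\frac{bE}{a_1}=(\alpha-r)\frac{a+h}{a_1}\le\alpha(1+\psi).$$

Thus $e^{-\alpha\tau}(1+\psi(\tau))$ is non-increasing. Averaging over each side of $t$, we obtain

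$$e^{-\alpha\delta}(1-C\eta)\le1+\psi(t)\le e^{\alpha\delta}(1+C\eta),$$

which proves (23).

**Step 5: exact vanishing.** Let $Z(\ell)=\int_{s_1+\ell}^{s_2-\ell}M$, and suppose that $Z(\ell)\le\delta^3$ with $\delta\le\delta_0$. By (23), $|\psi|+|y|\le C\delta$ on $[s_1+\ell+\delta,\,s_2-\ell-\delta]$. For $\ell+\delta\le\ell'\le(s_2-s_1)/2$, (22) then gives

$$cZ(\ell')\le\Omega(s_1+\ell')-\Omega(s_2-\ell')\le-C\delta\,Z'(\ell').$$

So $Z$ decays exponentially at a rate of at least $c/\delta$. Hence there is a constant $C_1$ such that

$$Z(\ell)\le\delta^3\quad\Longrightarrow\quad Z(\ell+C_1\delta)\le(\delta/2)^3.$$

Start from $\ell=0$ and $\delta=\delta_0$, and iterate. This is permitted because $s_2-s_1>4C_1\delta_0$ for large $T$. We obtain $Z(2C_1\delta_0)=0$, so $x=f=0$ on $[s_1+C,\,s_2-C]$.

Let $[t_1,t_2]$ be the component of $\{x=f=0\}$ containing this interval. Then $t_1\le C$, and $t_1>0$ because $x(0)<0$. Every point of the component is an upward zero, so $s_2-C\le t_2\le s_2$. In particular $E>0$ on $[0,t_2]$.

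On $[t_1,t_2]$, (17) gives $y=0$ and $k=0$, so $u_2=u_c+O(T/N)$. By Step 1 the border is closed on $(s_2,T-L)$. Since the budget is spent exactly,

$$\kappa T=u_ct_2+\bar u(T-t_2)+O(1+T^2/N).$$

This is the stated estimate for $t_2$. ∎

**Proposition 2** (The junctions). *Both $f$ and $x$ take both signs in every left neighbourhood of $t_1$ and every right neighbourhood of $t_2$.*

*Proof.* Let $t_*\in\{t_1,t_2\}$. By (17), $x$ and $f$ have Lipschitz derivatives, and $x,\dot x,y,f,\dot f$ all vanish at $t_*$. Almost everywhere,

$$\ddot x=bk+O(|x|+|\dot x|+|y|),\qquad\ddot f=\gamma\dot f-\gamma b\dot\lambda.$$

Where $x<0$ we have $\dot\lambda=E$, and $E(t_*)>0$. Where $x>0$ we have $\dot\lambda=-bn-r\lambda\le-c$. Together with (18), this shows that a.e. in a sufficiently small neighbourhood of $t_*$,

$$\operatorname{sgn}\ddot x=-\operatorname{sgn}f\ \text{ where }f\ne0,\qquad\operatorname{sgn}\ddot f=\operatorname{sgn}x\ \text{ where }x\ne0.\tag{24}$$

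A function with a Lipschitz derivative has zero second derivative a.e. on its zero set. So a.e. on $\{f=0\}$ we have $\ddot f=0$, hence $x=0$ by (24), and hence $\ddot x=0$. The same argument applies with $x$ and $f$ exchanged. Both identities in (24) therefore hold a.e. near $t_*$ without restriction.

Integrating twice from $t_*$, we find that on any small one-sided neighbourhood of $t_*$,

$$f\ge0\ \Longrightarrow\ x\le0\ \Longrightarrow\ f\le0\ \Longrightarrow\ x\ge0\ \Longrightarrow\ f\ge0.$$

If any one of these inequalities held throughout the neighbourhood, then $x=f=0$ there. To the left of $t_1$ or to the right of $t_2$, this contradicts the fact that $[t_1,t_2]$ is a component of $\{x=f=0\}$. ∎

The function $f$ is continuous, and the border is closed where $f>0$ and open where $f<0$. Proposition 2 therefore proves (iii). In particular, no optimal $u_2$ agrees a.e. with a piecewise continuous function.

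Finally, replace an optimal pair $(w,u_2)$ by its averages over increasingly fine partitions of $[0,T]$. This preserves the constraints, and the resulting $u_1=w\,m(I_1)/I_1$ and $u_2$ are piecewise continuous. The averages converge in $L^1$, so their costs converge to the minimum. The infimum over piecewise continuous controls thus equals the minimum over measurable controls, and it is not attained. This completes the proof of Theorem 3. ∎

### 3.4 Numerical example

The gap in Theorem 2 already appears at moderate sizes, where it can be checked by hand. We take the default values of Adu-Boahen et al. (2026), with $S(0)$ rounded to $N=10^4$:

$$T=365,\quad b_0=\gamma=0.2,\quad\mu=0.1,\quad p\theta=0.5,\quad\alpha=0.15,\quad\bar u=0.99,\quad I_1(0)=1,\quad I_2(0)=2.5.$$

We choose $K=0.75$ and $\kappa=0.51$, so that $I^*=5$ and $u_c=0.5$. The frozen solution in (A3) has $I_2=0.025+2.475e^{-0.2t}$ and $I_1\le1+0.1+2.475<5$.

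*Rationing infects less than 6% of the community.* With $t_0=4$ we have $I_2(t_0)<1.25=\rho_0I^*$, and the later quarantine level exceeds $0.504$. Hence $I_1<5$ throughout, and $J\le0.2\times7.5\times365<550$.

*Immediate implementation infects more than half of the community.* The budget is spent before day 189. Suppose that $S\ge0.9N$ until day 308. From day 204 we then have $bI_2\ge0.42$, and so

$$\dot I_1\ge0.42+0.08I_1-\min\{0.15I_1,\,0.75\}.$$

This gives $I_1\ge5$ by day 230, and then $I_1(230+s)\ge0.875e^{0.08s}$. More than 1000 infections follow by day 308, which is a contradiction. Therefore $\Lambda(308)>0.1$.

By concavity, (12) gives $\dot\Lambda\ge0.0035+0.036(\Lambda-0.1)$ while $0.1\le\Lambda\le0.7$. So $\Lambda$ reaches $0.7$ within a further 55 days, and $J/N\ge1-e^{-0.7}>\frac12$.

## 4 Discussion

We have shown that whether resources should be used immediately depends on whether unused capacity can be saved. Consider a region satisfying (A1)–(A3) with $u_c<\kappa<\bar u$, in the limit (10). If it holds a stock of $KT$ isolations, then rationing is admissible, so by Theorem 1 immediate implementation gives only $O(T)$ infections. If it can isolate $K$ people per day, the same border policy gives the uncontrolled attack rate. Early closure leaves tracing capacity idle, and that capacity cannot be recovered once the border opens.

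This supports the conclusion of Adu-Boahen et al. (2026) that travel measures matter because they protect tracing capacity. It also shows that, under a daily limit, feasibility cannot be assessed by simulating immediate implementation alone. The budget threshold for suppression is $\kappa=u_c$, whereas immediate implementation fails for every fixed $\kappa<\bar u$. The ratio $\bar u/u_c$ is arbitrarily large for regions whose capacity almost copes with an open border.

Infinitely many switches are not a practical recommendation. By Theorem 2(b), they improve on rationing by a number of infections that is bounded independently of $N$ and $T$. Theorem 3 instead rules out any extension of the one-switch theorem to daily limits that has a finite bound on the number of switches. The usable policy is to quarantine a steady fraction of travellers above $u_c$.

Our analysis has limitations. We have not computed $C_0$, so we do not claim that the example in Section 3.4 meets the size conditions of Theorem 3. We have not treated the borderline case $\kappa=u_c$, or described the optimal control when $\kappa<u_c$. The junction argument uses the corner in $\min\{\alpha I_1,K\}$, so smooth saturation needs a separate analysis. The model is also deterministic. With random importations, operating exactly at capacity risks crossing the tipping point, and the best safety margin remains to be determined.
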